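# RATES OF CONVERGENCE FOR EMPIRICAL PROCESSES UNDER β-MIXING OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

The β-mixing coefficient of a stationary sequence compares its whole past with its whole future. This paper asks what uniform rate of convergence remains when the comparison involves only $k$ observations at a time. If the coefficients of order $k=d+1$ are $O(a^{-r})$ at lag $a$, where $0<r\le1$, then the empirical measure converges at the rate $n^{-r/(d+1)+o(1)}$ over every permissible class of V-C dimension $d$. The exponent cannot be improved, even for half-spaces under the uniform law and even when the coefficients of every finite order are $O(a^{-r})$. The upper bound comes from an inequality for arbitrary random probability measures, proved without symmetrizing the dependent sample.

## 1. Introduction.

Yu (1994) carried the theory of Vapnik and Červonenkis (1971) over to slowly mixing sequences. She showed that if $\beta_a=O(a^{-r})$ with $0<r\le1$, then the empirical measure converges over bounded V-C classes at the rate $n^{-s/(1+s)}$ for every $s<r$. The dimension of the class does not enter the exponent. Her proof compares a growing number of blocks of growing length with independent blocks, so it uses the mixing hypothesis on an unbounded number of observations at once.

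We ask what is left of this theorem if the hypothesis is imposed on only $k$ observations at a time. Such a condition can be checked from the $k$-dimensional distributions, and it holds for some long-memory sequences that are not even α-mixing. For permissible classes of dimension $d$ and $0<r\le1$, the answer is that the worst-case exponent changes from
$$
\frac r{1+r}\qquad\text{to}\qquad\frac r{1+d},
$$
and that it is the same for every finite $k\ge d+1$. Thus the independence of Yu's exponent from the dimension is a consequence of mixing of unbounded order.

Behind the upper bound is an inequality in which time plays no role. For any random probability measure $Q$, any probability measure $P$, any permissible class $\mathcal C$ of dimension $d$ and any $0<\theta<1/(d+1)$,
$$
E\sup_{C\in\mathcal C}|Q(C)-P(C)|\le c(d,\theta)\,\big\|EQ^{\otimes(d+1)}-P^{\otimes(d+1)}\big\|_{TV}^{\theta}.
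$$
Half-spaces show that this fails for $\theta>1/(d+1)$.

Earlier results for general classes use the joint law of unboundedly many observations. This is so for the β-mixing results of Nobel and Dembo (1993), Arcones and Yu (1994) and Karandikar and Vidyasagar (2002). It is also so for the bracketing bounds of Deb and Mukherjee (2024), which cover nonsummable coefficients, and for the V-C bounds of Chen, Liang and Wang (2026) under Dobrushin's condition. Adams and Nobel (2010) need only ergodicity for countable V-C classes, but no rate is possible in that generality.

Coefficients that restrict the number of variables are familiar from Bolthausen (1982). Related conditions have been used for empirical distribution functions by Dedecker and Prieur (2007) and Rio [(2017), Chapter 7]. In particular, for half-lines our upper bound follows from classical covariance estimates. For a finite class and exactly $k$-wise independent data, one can combine the inequalities of Schmidt, Siegel and Srinivasan (1995) with a union bound. That bound depends on the cardinality of the class, which also multiplies any error in the independence assumption. We know of no earlier rate for general V-C classes under mixing of bounded order.

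Section 2 defines the coefficients and collects the facts on V-C classes that we use. Section 3 states the inequality (Theorem 3.1), the rate (Corollary 3.2) and the lower bound (Theorem 3.3). The proofs are in Section 4, and measurability is treated in the Appendix.

## 2. Preliminaries.

Let $S$ be a standard Borel space. For a finite signed measure $\mu$, write $\mu f=\int f\,d\mu$, let $\mu^k$ be the $k$-fold product, and let $\|\mu\|$ be the total mass of $|\mu|$. For a class of sets $\mathcal C$ put $\|\mu\|_{\mathcal C}=\sup_{C\in\mathcal C}|\mu(C)|$, and similarly for a class of functions. Let $(X_i)_{i\ge1}$ be a strictly stationary sequence in $S$ with marginal law $P$ and empirical measures $P_n$. Write $X_I=(X_i)_{i\in I}$.

**2.1 DEFINITION.** For $k\ge2$ and $a\ge1$, the *β-mixing coefficient of order $k$* is
$$
\beta_a^{(k)}=\tfrac12\sup\big\|\mathscr L(X_I,X_J)-\mathscr L(X_I)\otimes\mathscr L(X_J)\big\|.
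$$
The supremum is over nonempty index sets with $|I|+|J|\le k$ and $\min J-\max I\ge a$. We put $\beta_0^{(k)}=1$.

As $k\to\infty$, $\beta^{(k)}_a$ increases to the usual coefficient $\beta_a$.

EXAMPLE. Let $X_t=\sum_{i\ge0}(1+i)^{-r-1/2}\zeta_{t-i}$, where $r>0$ and the $\zeta_i$ are iid and centered, with finite variance and a density of bounded variation. Write $X_J=Y+V$, where $V$ collects the innovations up to time $\max I$. Then $Y$ is independent of $(X_I,V)$, and $E|V|\le c_ka^{-r}$. Given the other innovations, $Y$ is an affine image of $\zeta_J$ under a triangular matrix with unit diagonal and bounded entries. Hence $\|\mathscr L(Y+v)-\mathscr L(Y)\|\le c_k|v|$, and $\beta_a^{(k)}=O(a^{-r})$ for every $k$. For Gaussian innovations and $r<1/2$ the sequence is not α-mixing [see Ibragimov and Rozanov (1978)].

**2.2 LEMMA.** *For $k\ge2$,*
$$
\|EP_n^k-P^k\|\le\frac{2k^3}{n}\sum_{a=0}^{n-1}\beta_a^{(k)}.
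$$

PROOF. The measure $EP_n^k$ is the average of $\mathscr L(X_{t_1},\dots,X_{t_k})$ over $t\in\{1,\dots,n\}^k$. Suppose that $\min_{i\ne j}|t_i-t_j|=a$. Splitting off the latest observation $k-1$ times, as in Corollary 2.7 of Yu (1994), shows that this law is within $2(k-1)\beta_a^{(k)}$ of $P^k$. For $a=0$ the bound is trivial. The proportion of $t$ with a given value of $a$ is at most $k(k-1)/n$. □

**2.3 DEFINITION.** The *trace* of a set $C$ on $Z$ is $C\cap Z$. A class *shatters* $Z$ if every subset of $Z$ is a trace. Its *dimension* is the largest cardinality of a shattered set. The dimension of a class of functions is that of its subgraphs $\{(x,t):t<f(x)\}$.

Permissible classes are defined in the Appendix. They include all countable classes of Borel sets. We use three known facts.

**2.4 PROPOSITION.** *Let $\mathcal C$ be a permissible class of sets of dimension at most $d$.*

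(i) [Sauer (1972)] *On a set of $m$ points, $\mathcal C$ has at most $(m+1)^d$ traces.*

(ii) [Haussler (1995)] *Let $\mu$ be a probability measure and $0<u\le1$. A subfamily whose distinct members satisfy $\mu(C\triangle C')>u$ has at most $e(d+1)(2e/u)^d$ members.*

(iii) [Haussler and Welzl (1987); Blumer, Ehrenfeucht, Haussler and Warmuth (1989)] *There is $c_0=c_0(d)\ge1$ such that, for every $P$ and $m\ge2$, some set $Z$ of at most $m$ points satisfies*
$$
C,C'\in\mathcal C,\quad C\cap Z=C'\cap Z\quad\Longrightarrow\quad P(C\triangle C')\le\delta_m:=c_0\frac{\log m}{m}.
$$

Part (iii) is the ε-net theorem applied to the class of symmetric differences.

## 3. Rates of convergence: The main results.

We state the general inequality first and then its consequence for stationary sequences. The lower bounds follow.

**3.1 THEOREM (Random measures).** *Let $d\ge1$ and $0<\theta<1/(d+1)$. There is a constant $c(d,\theta)$ such that, for every probability measure $P$, every random probability measure $Q$ and every permissible class of sets $\mathcal C$ of dimension at most $d$,*
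$$
E\|Q-P\|_{\mathcal C}\le c(d,\theta)\,\|EQ^{d+1}-P^{d+1}\|^{\theta}. \tag{3.1}
$$

**3.2 COROLLARY (Rates of convergence).** *Let $\mathbf F$ be a permissible class of functions with values in $[0,1]$ and dimension at most $d$, where $d\ge1$. For every stationary sequence and $0<\theta<1/(d+1)$,*
$$
E\|P_n-P\|_{\mathbf F}\le c'(d,\theta)\Big(\frac1n\sum_{a=0}^{n-1}\beta_a^{(d+1)}\Big)^{\theta}.
$$
*In particular, if $\beta_a^{(d+1)}=O(a^{-r})$ with $0<r\le1$, then*
$$
E\|P_n-P\|_{\mathbf F}=o\big(n^{-s/(d+1)}\big)\qquad\text{for every }s<r.
$$

Write points of $[0,1]^d$ as $(u,y)$ with $u\in[0,1]^{d-1}$, and put $v(u)=(u,1)\in\mathbb R^d$. Let $\mathcal H$ be the class of lower half-spaces
$$
H_b=\{(u,y):y\le\langle b,v(u)\rangle\},\qquad b\in\mathbb R^d.
$$
It is permissible and has dimension $d$ [Wenocur and Dudley (1981)].

**3.3 THEOREM (Lower bound for half-spaces).** *Let $d\ge1$ and $0<r<d+1$. There is a stationary sequence, with marginal law $P$ uniform on $[0,1]^d$, such that*
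$$
\beta_a^{(k)}\le c(d,r)\,4^k a^{-r}\qquad\text{for all }k\ge2,\ a\ge1,
$$
*and*
$$
\mathbf P\big\{\|P_n-P\|_{\mathcal H}\ge n^{-r/(d+1)}(\log n)^{-3}\big\}\to1\qquad\text{as }n\to\infty.
$$

The same construction also explains why Corollary 3.2 is stated at order $d+1$.

**3.4 PROPOSITION.** *Let $d\ge2$ and let $h_n>0$ tend to $0$. There are a stationary sequence in a countable space and a countable class $\mathcal C$ of dimension at most $d$ such that $\beta_a^{(d)}=O(a^{-r})$ for every $r>0$, while $\mathbf P\{\|P_n-P\|_{\mathcal C}>h_n\}\to1$ along a subsequence.*

REMARKS. (i) For $0<r\le1$, Corollary 3.2 and Theorem 3.3 identify the worst-case exponent as $r/(d+1)$ at every finite order $k\ge d+1$. This is smaller than Yu's exponent unless $d=r=1$.

(ii) Take $1<r<(d+1)/2$ in Theorem 3.3. The coefficients of every order are summable, so $P_nf$ has variance $O(1/n)$ for every bounded $f$. Nevertheless $\sqrt n\|P_n-P\|_{\mathcal H}\to\infty$ in probability. Under full β-mixing, any $r>1$ gives the CLT for bounded V-C classes [Arcones and Yu (1994)]. Under mixing of all finite orders, no fixed $r$ does so in all dimensions.

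(iii) Our upper and lower bounds do not match for $r>1$. We also do not decide whether (3.1) holds at $\theta=1/(d+1)$ with a logarithmic factor. The constant in (3.1) comes from Ramsey's theorem and is very large.

## 4. Proofs.

We begin with Theorem 3.1. Put
$$
\nu=Q-P,\qquad\Delta=\|EQ^{d+1}-P^{d+1}\|.
$$
Taking marginals gives $\|EQ^j-P^j\|\le\Delta$ for $j\le d+1$. Fix $0<\eta<1/3$, and let $m$ be an integer such that
$$
\Delta\le m^{-(d+1)}. \tag{4.1}
$$
Until the end of the proof of Theorem 3.1, $m$ is assumed large in terms of $d$ and $\eta$, and $c$ denotes constants depending only on $d$ and $\eta$.

The aim is a bound of order nearly $1/m$. Second moments handle a net of $\mathcal C$ at resolution about $1/m$ (Lemma 4.2). A counting argument handles the resolutions below $m^{-(d+1)}$ (Lemma 4.3). The main work concerns the range in between. There we show that, if $Q$ gives large mass to a small difference of two sets, then one of $d+1$ fixed nonnegative polynomials in $Q$ must be large. The first lemma bounds the means of such polynomials.

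**4.1 LEMMA.** *Let $0\le i\le d-1$. For $\alpha$ in a finite set, let $\omega_\alpha\ge0$, and let $U_\alpha(z)\subset S$, $z\in S^i$, be the sections of a Borel subset of $S^{i+1}$. Suppose that $\sum_\alpha\omega_\alpha1\{x\in U_\alpha(z)\}\le M$ for all $z$ and $x$. Then*
$$
E\int\sum_\alpha\omega_\alpha\,\nu(U_\alpha(z))^2\,Q^i(dz)\le4M\Delta .
$$

PROOF. Let $g(z,x)$ be the vector with coordinates $\omega_\alpha^{1/2}[1\{x\in U_\alpha(z)\}-P(U_\alpha(z))]$. Its Euclidean norm is at most $2\sqrt M$. Thus $h(z,x,y)=\langle g(z,x),g(z,y)\rangle$ satisfies $|h|\le4M$ and $P^{i+2}h=0$. The integral in the statement equals $Q^{i+2}h$, and $i+2\le d+1$. □

**4.2 LEMMA.** *If $\mathcal A\subset\mathcal C$ has at most $(m+1)^d$ members, then $E\|\nu\|_{\mathcal A}\le cm^{-1}\log m$.*

PROOF. The symmetric signed measure
$$
\Gamma=E\nu^2=(EQ^2-P^2)-(EQ-P)\otimes P-P\otimes(EQ-P)
$$
has norm at most $3\Delta$. Let $\mu$ be the marginal of $|\Gamma|$, normalized to mass one; if $\Gamma=0$, take $\mu=P$. As in Viennet (1997), for bounded $g$,
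$$
E(\nu g)^2=\int g(x)g(y)\,d\Gamma\le3\Delta\,\mu(g^2).
$$

Let $l_0=\lceil\log_2m\rceil$ and $\mathcal A_{l_0}=\mathcal A$. For $0\le l<l_0$, let $\mathcal A_l$ be a maximal subfamily of $\mathcal A$ with pairwise $\mu$-distances greater than $2^{-l}$. Then $\mathcal A_0$ is a single set, and $|\mathcal A_l|\le c2^{ld}$ for all $l\le l_0$ by Proposition 2.4(ii) and the hypothesis.

Link each member of $\mathcal A_l$ to a member of $\mathcal A_{l-1}$ at distance at most $2^{1-l}$. At each level, bound the largest increment of $\nu$ by the root of the sum of the squared increments. This gives
$$
E\|\nu\|_{\mathcal A}\le c\sqrt\Delta\sum_{l=0}^{l_0}2^{l(d-1)/2}\le c\sqrt\Delta\,m^{(d-1)/2}\log m .
$$
Now use (4.1). □

The next proof uses the sampling argument of Clarkson and Shor (1989). A closely related estimate is Lemma 5.2 of Chen, Liang and Wang (2026).

**4.3 LEMMA.** *There is a nonrandom $\mathcal B\subset\mathcal C$ with $|\mathcal B|\le m^{d(d+2)}$ and*
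$$
E\|\nu\|_{\mathcal C}\le E\|\nu\|_{\mathcal B}+cm^{-1}\log m.
$$

PROOF. Put $M=m^{d+1}$, and let $Z'$ be the set given by Proposition 2.4(iii) with $M$ in place of $m$. Let $\mathcal B$ contain one member of $\mathcal C$ for each trace on $Z'$, and let $\pi C\in\mathcal B$ have the same trace as $C$. Then $|\mathcal B|\le(M+1)^d\le m^{d(d+2)}$ and $P(C\triangle\pi C)\le\delta_M$. Define
$$
D=\bigcup_{C\in\mathcal C}(C\triangle\pi C)^{d+1}\subset S^{d+1}.
$$

Take $Y_1,\dots,Y_N$ iid with law $P$, where $N=\lfloor1/(2\delta_M)\rfloor$, so that $d+1\le N\le M$. The index set $\{i:Y_i\in C\triangle\pi C\}$ is determined by the trace of $C$ on $Z'\cup\{Y_1,\dots,Y_N\}$. Hence at most $(2M+1)^d$ index sets occur.

Fix $I$ with $|I|=d+1$. Given $Y_I\in D$, some set $C\triangle\pi C$ contains these points, and the other points all miss it with probability at least $1-N\delta_M\ge1/2$. So $I$ occurs with probability at least $P^{d+1}(D)/2$. Summing over $I$ gives
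$$
P^{d+1}(D)\le2(2M+1)^d\binom N{d+1}^{-1}\le c\,\frac{(\log m)^{d+1}}{M}.
$$
By Jensen's inequality and (4.1),
$$
E\sup_CQ(C\triangle\pi C)\le\big(EQ^{d+1}(D)\big)^{1/(d+1)}\le\big(P^{d+1}(D)+\Delta\big)^{1/(d+1)}\le c\,\frac{\log m}m .
$$
Finally, $|\nu(C)-\nu(\pi C)|\le Q(C\triangle\pi C)+\delta_M$. □

We turn to the intermediate range. Let $Z$ be the set given by Proposition 2.4(iii) for $m$, and put $\delta=\delta_m$. Divide $\mathcal B$ into clusters according to the trace on $Z$, and let $\mathcal A$ contain one member of each cluster. For $A\in\mathcal A$ put
$$
\mathcal R_A=\{B\triangle A:\ B\in\mathcal B,\ B\cap Z=A\cap Z\}.
$$
This family contains the empty set. Each of its members misses $Z$ and has $P$-measure at most $\delta$.

Call a tuple $(x_1,\dots,x_j)$ *$A$-free* if its entries are distinct and are shattered by $\mathcal R_A$. The following count is an iterated form of the induction step in Sauer's lemma. It holds for every tuple, which allows us to integrate against $Q$.

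**4.4 LEMMA.** *No tuple of length $d+1$ is $A$-free. A tuple of length $j$, $1\le j\le d$, is $A$-free for at most $(m+1)^{d-j}$ members $A$ of $\mathcal A$.*

PROOF. If $x$ is $A$-free, its entries lie outside $Z$ and are shattered by the cluster of $A$. This proves the first assertion.

Now fix $x$ of length $j$, and consider the traces on $Z$ of those $A$ for which $x$ is $A$-free. These traces are distinct. If they shatter $W\subset Z$, then $\mathcal C$ shatters $W\cup\{x_1,\dots,x_j\}$: choose the cluster to fit the pattern on $W$, and then a member of it to fit the pattern on $x$. So they form a family of dimension at most $d-j$, and Proposition 2.4(i) applies. □

Put $K=m^\eta$, so that $K\ge d+1$ for large $m$. For a tuple $x$, possibly empty, let $N_A(x)$ be the number of members of $\mathcal R_A$ that contain all its entries. Define
$$
\ell_A(x)=\lfloor\log_KN_A(x)\rfloor ,
$$
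with the value $-\infty$ if $N_A(x)=0$. The finite values lie in $\{0,\dots,L\}$, where $L=\lfloor d(d+2)/\eta\rfloor$ does not depend on $m$. Let
$$
G_{A,0}=\{y\in S:\ell_A(y)\ge\ell_A(\varnothing)-1\}.
$$
For $1\le j\le d$, let $G_{A,j}$ consist of those $(z,x,y)\in S^{j-1}\times S\times S$ for which $(z,x)$ and $(z,y)$ are both $A$-free and
$$
\ell_A(z,x)=\ell_A(z,y)\le\ell_A(z,x,y)+1 .
$$

**4.5 LEMMA.** *There is $\kappa=\kappa(d,\eta)\in(0,1]$ with the following property. If $F\in\mathcal R_A$ and $R$ is a probability measure concentrated on $F$, then $R^{j+1}(G_{A,j})\ge\kappa$ for some $j\in\{0,\dots,d\}$.*

PROOF. By the theorem of Ramsey (1930), there is $N_0=N_0(d,L)$ such that, whenever the subsets of $\{1,\dots,N_0\}$ are colored with $L+1$ colors, there is a set of $d+1$ indices on whose subsets the color depends only on the cardinality.

Let $x_1,\dots,x_{N_0}\in F$, with repetitions allowed, and color $I$ by $\ell_A(x_I)$. This is finite because $F$ itself is counted. We obtain a subsequence of length $d+1$ all of whose subtuples of length $i$ have the same level $\lambda_i$, for $0\le i\le d+1$.

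Suppose that $1\le j\le d+1$ and
$$
\lambda_{i+1}\le\lambda_i-2\qquad\text{for all }i<j. \tag{4.2}
$$
We claim that every subtuple $x_J$ of length $j$ is then $A$-free. The set $F$ contains all of $x_J$. Let $I$ be a proper subset of $J$, with $|I|=i$. At least $K^{\lambda_i}$ members of $\mathcal R_A$ contain $x_I$. For each $t\in J\setminus I$, fewer than $K^{\lambda_{i+1}+1}\le K^{\lambda_i-1}$ of them also contain $x_t$. Since $|J\setminus I|\le K$, some member contains $x_t$ for $t\in I$ and for no other $t\in J$. All patterns therefore occur, which also forces the entries to be distinct. This proves the claim.

By Lemma 4.4, (4.2) fails for $j=d+1$. Let $j\le d$ be the least index with $\lambda_{j+1}\ge\lambda_j-1$. By the claim, the first $j+1$ terms of the subsequence form a point of $G_{A,j}$.

Now draw the $x_i$ independently from $R$. We have shown that one of at most $2^{N_0}$ events $\{x_I\in G_{A,|I|-1}\}$ must occur. So $\kappa=2^{-N_0}$ has the required property. □

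**4.6 LEMMA.** *Let $\tau=\max_{A\in\mathcal A}\max_{F\in\mathcal R_A}Q(F)$. Then $E\tau\le cK^2m^{-1}\log m$.*

PROOF. We first define the polynomials and bound their means. Put
$$
W_0=\sum_{A\in\mathcal A}\nu(G_{A,0})^2 .
$$
A point of $G_{A,0}$ lies in some member of $\mathcal R_A$, and $\varnothing\in\mathcal R_A$, so the point is $A$-free. Lemmas 4.1 and 4.4 give
$$
EW_0\le4(m+1)^{d-1}\Delta\le cm^{-2}. \tag{4.3}
$$

For $1\le j\le d$, $z\in S^{j-1}$, $F'\in\mathcal R_A$ and $0\le\lambda\le L$, let
$$
U_{A,F',\lambda}(z)=\{x:\ (z,x)\in(F')^j,\ (z,x)\text{ is }A\text{-free},\ \ell_A(z,x)=\lambda\},
$$
and put
$$
W_j=\int\sum_{A,F',\lambda}K^{-\lambda-1}\,\nu\big(U_{A,F',\lambda}(z)\big)^2\,Q^{j-1}(dz).
$$
Since $N_A(z,x)<K^{\ell_A(z,x)+1}$ whenever $(z,x)$ is $A$-free, for each $A$ we have
$$
\sum_{F',\lambda}K^{-\lambda-1}1\{x\in U_{A,F',\lambda}(z)\}\le1\{(z,x)\text{ is }A\text{-free}\}. \tag{4.4}
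$$
Lemmas 4.1 and 4.4 therefore give
$$
EW_j\le4(m+1)^{d-j}\Delta\le cm^{-(j+1)}. \tag{4.5}
$$
In the other direction, for $(z,x,y)\in G_{A,j}$,
$$
\sum_{F',\lambda}K^{-\lambda-1}1\{x,y\in U_{A,F',\lambda}(z)\}=N_A(z,x,y)\,K^{-\ell_A(z,x)-1}\ge K^{-2}. \tag{4.6}
$$

Fix a realization of $Q$ with $\tau>0$, and choose $A$ and $F\in\mathcal R_A$ with $Q(F)=\tau$. Lemma 4.5, applied to $R=Q(\cdot\mid F)$, gives an index $j$ with
$$
Q^{j+1}(G_{A,j}\cap F^{j+1})\ge\kappa\tau^{j+1}. \tag{4.7}
$$

Suppose that $j=0$. On $G_{A,0}$ we have $N_A(y)\ge K^{-2}|\mathcal R_A|$, while $\int N_A(y)P(dy)\le\delta|\mathcal R_A|$. Thus $P(G_{A,0})\le K^2\delta$, and (4.7) yields
$$
\kappa\tau\le K^2\delta+W_0^{1/2}.
$$

Suppose that $j\ge1$. Each set $U=U_{A,F',\lambda}(z)$ is contained in $F'$, so $\nu(U)\ge Q(U\cap F)-\delta$. It follows that
$$
\nu(U)^2\ge Q(U\cap F)^2-2\delta\,Q(U\cap F),
$$
the right side being nonpositive when $Q(U\cap F)<\delta$. All terms of $W_j$ are nonnegative, so we may keep only the chosen $A$ and only $z\in F^{j-1}$. Insert the last inequality. Use (4.6) and (4.7) for the quadratic term, and (4.4) for the linear term. The result is
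$$
W_j\ge\kappa K^{-2}\tau^{j+1}-2\delta\tau^j .
$$
Hence either $\tau\le4K^2\delta/\kappa$ or $\tau^{j+1}\le2K^2W_j/\kappa$.

For every realization, therefore,
$$
\tau\le\frac{4K^2}{\kappa}\Big(\delta+W_0^{1/2}+\sum_{j=1}^dW_j^{1/(j+1)}\Big).
$$
Take expectations, and apply Jensen's inequality with (4.3) and (4.5). □

PROOF OF THEOREM 3.1 (Random measures). We have $|\mathcal A|\le(m+1)^d$ and $\|\nu\|_{\mathcal B}\le\|\nu\|_{\mathcal A}+\tau+\delta$. Lemmas 4.2, 4.3 and 4.6 give
$$
E\|\nu\|_{\mathcal C}\le cm^{-1+2\eta}\log m\le cm^{-1+3\eta}
$$
for every $m\ge m_0(d,\eta)$ that satisfies (4.1). Choose $\eta$ so that $1-3\eta=(d+1)\theta$. If $\Delta=0$, let $m\to\infty$. Otherwise take $m=\lfloor\Delta^{-1/(d+1)}\rfloor$. If this is less than $m_0$, then $\Delta$ is bounded below, and (3.1) follows from $\|\nu\|_{\mathcal C}\le1$. □

PROOF OF COROLLARY 3.2. Let $\mathrm{Leb}$ be Lebesgue measure on $[0,1]$. The measure $(P_n-P)\otimes\mathrm{Leb}$ gives mass $P_nf-Pf$ to the subgraph of $f$. Apply Theorem 3.1 to the subgraphs, with the measures $P_n\otimes\mathrm{Leb}$ and $P\otimes\mathrm{Leb}$. The extra factor does not change $\Delta$, which is bounded by Lemma 2.2.

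For the second assertion, the average of the coefficients is $O(n^{-r}\log n)$. Choose $\theta$ with $r\theta>s/(d+1)$. □

The lower bounds use observations drawn from a mixture whose components are renewed on different time scales. Let $Q_l$, $l\ge1$, be random probability measures with means $\bar Q_l$. Let $w_l>0$ have sum $1$, and let $0<p_l<1$.

Independently for each $l$, form a chain $(Q_{l,i})_{i\ge1}$. It starts from a copy of $Q_l$. At each step it is replaced by a fresh independent copy with probability $p_l$ (a *renewal*), and otherwise stays unchanged. Given all the chains, let the $X_i$ be independent with laws $\sum_lw_lQ_{l,i}$. This sequence is stationary, with marginal law $P=\sum_lw_l\bar Q_l$.

**4.7 LEMMA.** *For this sequence,*
$$
\beta_a^{(k)}\le4^k\sum_{l\ge1}(1-p_l)^a\gamma_{l,k},\qquad\text{where }\ \gamma_{l,k}=\max_{1\le j\le k}\|E(Q_l-\bar Q_l)^j\|.
$$

PROOF. Fix $I$ and $J$ as in Definition 2.1. Let $\Lambda_l$ be the law of $(X_I,X_J)$ when the first $l$ chains are forced to renew at time $\min J$. Then $\Lambda_0$ is the true law, and $\Lambda_\infty=\mathscr L(X_I)\otimes\mathscr L(X_J)$. Also $\|\Lambda_l-\Lambda_\infty\|\le2k\sum_{l'>l}w_{l'}\to0$.

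To compare $\Lambda_{l-1}$ with $\Lambda_l$, condition on the other chains and on the unforced renewal times of chain $l$. If one of these times lies in $(\max I,\min J]$, the two conditional laws agree. The complementary event has probability at most $(1-p_l)^a$. On it, both conditional laws have the form
$$
E\bigotimes_{i\in I\cup J}\big(B_i+w_l(Q_{l,i}-\bar Q_l)\big),
$$
with the same probability measures $B_i=w_l\bar Q_l+\sum_{l'\ne l}w_{l'}Q_{l',i}$.

Expand the product. The term $\bigotimes_iB_i$ is common to both laws. Each of the other terms, of which there are fewer than $2^k$, factorizes over the independent copies of $Q_l$. It contains at least one factor $E(Q_l-\bar Q_l)^j$ with $j\ge1$. Since $\|Q_l-\bar Q_l\|\le2$, its norm is at most $2^k\gamma_{l,k}$. Hence
$$
\|\Lambda_l-\Lambda_{l-1}\|\le2\cdot4^k(1-p_l)^a\gamma_{l,k},
$$
and we sum over $l$. □

For half-spaces we perturb the uniform density inside a thin random slab, using a profile with many vanishing moments. Cancellation of this kind also underlies the lower bounds for half-space discrepancy of Alexander (1990) and Chazelle, Matoušek and Sharir (1995).

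**4.8 LEMMA.** *Let $P$ be uniform on $[0,1]^d$ and let $0<\varepsilon\le1/4$. There are a random probability measure $Q$, with density at most $2$ and mean $P$, and a random difference $\Sigma$ of two nested members of $\mathcal H$, such that:*

(i) *$P(\Sigma)=\varepsilon$ and $|Q(\Sigma)-P(\Sigma)|=c_1\varepsilon$;*

(ii) *$\mathbf P\{x\in\Sigma\}\le c\varepsilon$ for every $x$;*

(iii) *$\|E(Q-P)^j\|\le c\varepsilon^{d+1}$ for every $j\ge1$.*

*The constants $c$ and $c_1>0$ depend only on $d$.*

PROOF. Choose a smooth function $\chi$ supported in $[-1,1]$ such that $\psi=\chi^{(d+1)}$ satisfies $|\psi|\le1$ and $c_1:=\chi^{(d)}(0)>0$. Let $b\in\mathbb R^d$ have a smooth, compactly supported density $p$, chosen so that $\langle b,v(u)\rangle\in[1/4,3/4]$ for all $u$. Let $\sigma$ be an independent fair sign. Define
$$
\frac{dQ}{dP}(u,y)=1+\sigma\psi\Big(\frac{y-\langle b,v(u)\rangle}{\varepsilon}\Big),\qquad
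\Sigma=\{-\varepsilon<y-\langle b,v(u)\rangle\le0\}.
$$
Since $\int\psi=0$, $Q$ is a probability measure, and the random sign gives $EQ=P$. Part (i) follows from $\int_{-1}^0\psi=c_1$. Part (ii) follows by integrating first over the last coordinate of $b$.

We have $\|Q-P\|\le2\varepsilon\le1$, which proves (iii) for $j\ge d+1$. For $j=1$ the measure is zero.

Let $2\le j\le d$. Fix $u_1,\dots,u_j$, and write $v_i=v(u_i)$ and $t_i=(y_i-\langle b,v_i\rangle)/\varepsilon$. The density of $E(Q-P)^j$ is bounded in absolute value by $|\Phi|$, where
$$
\Phi=\int\prod_{i\le j}\psi(t_i)\,p(b)\,db .
$$
Let $\rho$ be the distance from $v_j$ to $V=\operatorname{span}(v_1,\dots,v_{j-1})$. If $\rho>0$, take a unit vector $e\perp V$ with $\langle e,v_j\rangle=\rho$. Moving $b$ in the direction $e$ changes only $t_j$. So $d+1$ integrations by parts give
$$
\Phi=\Big(\frac\varepsilon\rho\Big)^{d+1}\int\chi(t_j)\prod_{i<j}\psi(t_i)\,\partial_e^{d+1}p(b)\,db .
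$$
In either expression for $\Phi$, integration over each $y_i$ contributes a factor at most $c\varepsilon$. Therefore
$$
\int|\Phi|\,dy_1\cdots dy_j\le c\varepsilon^j\min\{1,(\varepsilon/\rho)^{d+1}\}. \tag{4.8}
$$

For fixed $u_1,\dots,u_{j-1}$, the set of $u_j$ with $\rho\le t$ has measure at most $ct^{d-j+1}$. This is trivial for $t\ge1$. For $t<1$, consider the map $(u_j,s)\mapsto s\,v(u_j)$, $1\le s\le2$. It is injective and has Jacobian at least $1$. It sends the points with $\rho\le t$ into the intersection of a fixed ball with the $2t$-neighborhood of $V$, and $V$ has codimension at least $d-j+1$.

Since $d-j+1<d+1$, summing over dyadic ranges of $\rho/\varepsilon$ shows that the minimum in (4.8) has integral at most $c\varepsilon^{d-j+1}$ in $u_j$. This proves (iii). □

REMARK. Expanding $(P+(Q-P))^k$ gives $\|EQ^k-P^k\|\le c2^k\varepsilon^{d+1}$, whereas $\|Q-P\|_{\mathcal H}\ge c_1\varepsilon/2$. So (3.1) fails for $\theta>1/(d+1)$, even if products of any fixed higher order are used on the right.

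PROOF OF THEOREM 3.3 (Lower bound for half-spaces). Here $c$ depends on $d$ and $r$. Let $Q_l$ be given by Lemma 4.8 with $\varepsilon=\varepsilon_l$, where
$$
\varepsilon_l=\tfrac14\,2^{-lr/(d+1)},\qquad w_l=\frac1{l(l+1)},\qquad p_l=2^{-l}.
$$
The marginal law is uniform, and $\gamma_{l,k}\le c2^{-lr}$. Splitting the sum at $2^l=1+a$ shows that
$$
\sum_{l\ge1}(1-2^{-l})^a2^{-lr}\le c(1+a)^{-r},\qquad a\ge0. \tag{4.9}
$$
Lemma 4.7 now gives the bound on $\beta^{(k)}_a$.

For large $n$, choose $l$ with $n\log n\le2^l<2n\log n$, and let $\Sigma$ be the slab belonging to $Q_{l,1}$. Write $\nu_{l',i}=Q_{l',i}-P$ and
$$
(P_n-P)(\Sigma)=\frac{w_l}n\sum_{i\le n}\nu_{l,i}(\Sigma)+V_1+V_2,\qquad
V_1=\frac1n\sum_{i\le n}\sum_{l'\ne l}w_{l'}\nu_{l',i}(\Sigma).
$$
With probability at least $1-1/\log n$, chain $l$ does not renew by time $n$. The first term then has absolute value $c_1w_l\varepsilon_l$.

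Given the chains and $\Sigma$, the remainder $V_2$ is an average of independent centered indicators of events of probability at most $2\varepsilon_l$. Hence $EV_2^2\le2\varepsilon_l/n$.

The chains with $l'\ne l$ are independent of each other and of $\Sigma$, and the $\nu_{l',i}$ are centered. By Lemma 4.8(ii) and (iii),
$$
E\big[\nu_{l',i}(\Sigma)^2\big]=\int\mathbf P\{x,x'\in\Sigma\}\,(E\nu_{l',i}^2)(dx,dx')\le c\,\varepsilon_l2^{-l'r}.
$$
The covariance at times $i$ and $i'$ equals this second moment times $(1-2^{-l'})^{|i-i'|}$. By (4.9),
$$
EV_1^2\le\frac{c\,\varepsilon_l}{n^2}\sum_{i,i'\le n}(1+|i-i'|)^{-r}\le c\,\varepsilon_l\,n^{-\min(r,1)}\log n .
$$

Since $r/(d+1)<\min(r,1)$, both $EV_1^2$ and $EV_2^2$ are $o(w_l^2\varepsilon_l^2)$. With probability tending to $1$, therefore,
$$
2\|P_n-P\|_{\mathcal H}\ge|(P_n-P)(\Sigma)|\ge\tfrac12c_1w_l\varepsilon_l .
$$
The right side is of order $n^{-r/(d+1)}(\log n)^{-2-r/(d+1)}$, and $r/(d+1)<1$. □

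PROOF OF PROPOSITION 3.4. We use random polynomials over finite fields, as in Joffe (1974). Put $w_l=2^{-l}$. Choose increasing integers $n_l\ge l2^l$ with $h_{n_l}\le w_l/4$. Put $p_l=1/(2ln_l)$, and choose primes $q_l\ge\max(5,d,p_l^{-l})$.

Let $S$ be the disjoint union of the planes $\mathbb F_{q_l}^2$. Let $\mathcal C$ consist of the graphs, in all these planes, of the polynomials of degree less than $d$. A graph is determined by any $d$ of its points, so $\mathcal C$ has dimension at most $d$.

Let $Q_l$ be uniform on a uniformly chosen graph in the $l$th plane. The values of the random polynomial at $j\le d$ distinct arguments are independent and uniform. So $E(Q_l-\bar Q_l)^j$ vanishes on tuples with distinct first coordinates, and $\gamma_{l,d}\le2^dd^2/q_l$. Since $(1-p_l)^a\le c_r(ap_l)^{-r}$ and $p_l\le1/2$, Lemma 4.7 gives
$$
\beta_a^{(d)}\le c(d,r)\,a^{-r}\sum_lp_l^{\,l-r}=O(a^{-r}).
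$$

With probability tending to $1$, chain $l$ keeps its first graph $C$ up to time $n_l$. Given this, $n_lP_{n_l}(C)$ is binomial with parameters $n_l$ and $w_l$. Since $n_lw_l\to\infty$, we have $P_{n_l}(C)\ge w_l/2$ with probability tending to $1$. But $P(C)=w_l/q_l<w_l/4$. □

## APPENDIX

**Measurability.** Following Pollard [(1984), Appendix C] and Yu (1994), we call a class $\{f_t:t\in T\}$ *permissible* if $T$ is a Souslin measurable space and $(x,t)\mapsto f_t(x)$ is jointly measurable. A class of sets is permissible if its indicators are. The subgraphs of a permissible class are permissible, and so are the symmetric differences of a permissible class of sets.

The map $(\mu,t)\mapsto\mu(C_t)$ is jointly measurable, where $\mu$ ranges over the probability measures on $S$. Its suprema over $t$ have analytic upper level sets and so are universally measurable. The same holds for $\|\mu-P\|_{\mathcal C}$. Expectations are taken with respect to completed measures.

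In Lemma 4.3, $\pi C_t$ depends on $t$ through finitely many measurable indicators, so the sets $C_t\triangle\pi C_t$ form a permissible class. The set $D$, and the event that a given index set occurs, are projections along $T$ of measurable sets. They are therefore analytic. Under any given finite measure, an analytic set lies between two Borel sets of equal measure. This justifies the use of Fubini's theorem and the identity $E[Q^{d+1}(D)]=(EQ^{d+1})(D)$.

The rest of the proof of Theorem 3.1 involves only finite nonrandom families of Borel sets. The choices of $A$, $F$ and $j$ in Lemma 4.6 serve to prove a pointwise inequality and need not be measurable.
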